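# Learning from Noisy or Positive-Unlabeled Data under a Random Oracle: Public-Key Encryption Gives No Black-Box Separation from PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from randomly flipped labels and learning from positive and unlabeled (PU) data are two basic variants of PAC learning. Neither changes which classes can be learned from polynomially many examples, so any gap must be computational. The known evidence for a gap rests on specific assumptions such as the hardness of noisy parity, whereas many other learning models are separated by an arbitrary one-way function. We prove that neither one-way functions nor public-key encryption yield such a gap by a relativizing argument. We give an oracle relative to which public-key encryption exists, yet every efficiently PAC-learnable class is efficiently learnable from noisy labels and from PU data. The learners need neither the exact noise rate nor the class-prior. The proof simulates an arbitrary clean-label algorithm from noisy labels with polynomially many oracle calls. Relative to the same oracle, the equivalence fails for Massart noise.

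## 1 Introduction

In learning with random classification noise (RCN), every training label is flipped independently with a fixed probability (Angluin and Laird, 1988). In PU learning, the learner sees only positive examples and unlabeled examples (Denis, 1998). The basic question about both models is whether every class that is efficiently PAC learnable (Valiant, 1984) remains efficiently learnable.

Several general conversions are known. Statistical query (SQ) algorithms tolerate noise (Kearns, 1998) and can be adapted to PU data (Denis et al., 2005). Risk minimizers can use unbiased estimates of the clean risk (Natarajan et al., 2013; du Plessis et al., 2014). None of these conversions covers every learner. For RCN, parities are a counterexample if learning parity with noise is hard (Blum et al., 1993, 2003), but this assumption is itself an instance of the desired separation. For PU data, Denis (1998) left open whether the inclusion in PAC learning is strict.

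One would like to derive these separations from a general assumption. An arbitrary one-way function separates PAC learning from mistake-bound learning (Blum, 1994), and private learning from online learning (Bun, 2020). It also forces efficient learners to use polynomially more examples than inefficient ones (Decatur et al., 1999). To our knowledge, it has been open whether it can make a PAC-learnable class unlearnable from noisy or PU data.

We answer this question negatively for relativizing proofs, even when public-key encryption is assumed. We use the framework of Impagliazzo and Rudich (1989), in which a random oracle supplies the cryptography and a PSPACE oracle removes other sources of hardness. The closest results we know are the black-box impossibility theorems for pseudorandom codes (Garg et al., 2025; Döttling et al., 2025). They concern codes that must be decodable despite noise, and do not convert learners.

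The usual strategy in this framework is to find the oracle queries that an algorithm makes with noticeable probability (Impagliazzo and Rudich, 1989; Barak and Mahmoody, 2009). Two difficulties arise for learning. First, the learner's queries may depend on all of its clean labels, which we cannot guess. Second, the data distribution may depend on the oracle. A sample of size $N$ then carries at least $N$ bits that may concern the oracle, and the argument needs all queries of probability somewhat below $1/N$. This is far below the usual estimation error of order $1/\sqrt N$. Our main technical step is to list these queries without estimating their probabilities.

**Table 1.** General ways to obtain a noise-tolerant learner. SQ simulation is due to Kearns (1998), and disagreement minimization to Angluin and Laird (1988).

| | SQ simulation | Disagreement minimization | Ours |
|---|:-:|:-:|:-:|
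| Covers every PAC-learnable class | × | ✓ | ✓ |
| Polynomially many calls to the cryptographic oracle | ✓ | × | ✓ |
| Polynomial time without a PSPACE oracle | ✓ | × | × |

Our contributions are: (i) a simulation of arbitrary clean-label algorithms from noisy labels, valid for all distributions at once; (ii) an oracle relative to which public-key encryption exists and PAC, RCN and PU learning coincide; and (iii) a proof that this equivalence does not extend to instance-dependent noise.

## 2 Preliminaries

This section defines the learning models and the oracle, and recalls unbiased estimation from noisy labels.

### 2.1 Problem formulation

A concept class is a sequence of sets $C_n$ of functions $c:\{0,1\}^n\to\{\pm1\}$. For a target $c$ and a distribution $D$, let $\mathrm{err}_D(h)=D(h\ne c)$.

A learner is a randomized oracle algorithm that receives $n$ and $\varepsilon$ and runs in time $\mathrm{poly}(n,1/\varepsilon)$. It outputs an oracle circuit $h$ with $\mathbb E\,\mathrm{err}_D(h)\le\varepsilon$, for every $c\in C_n$ and every $D$. By Markov's inequality, this is equivalent to the usual definition with a confidence parameter. If a bound on the size of the target is supplied, it is passed unchanged through all our reductions.

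The three models differ in their data.

- **PAC.** The learner receives examples $(x,c(x))$ with $x\sim D$.
- **RCN.** Each label is flipped independently with an unknown probability $\eta$. The learner knows a bound $0<\rho_0\le1-2\eta$, and its time may also be polynomial in $1/\rho_0$.
- **PU.** The learner receives points from $D$ and from $D_+=D(\cdot\mid c=+1)$. The class-prior $\pi=D(c=+1)>0$ is unknown.

We write $\mathsf{PAC}^\Omega$, $\mathsf{RCN}^\Omega$ and $\mathsf{PU}^\Omega$ for the families of classes learnable relative to an oracle $\Omega$. Classes and distributions may depend on $\Omega$ arbitrarily.

We also use *class-conditional noise* with rates $(\eta_+,\eta_-)$, which flips a label $\pm1$ with probability $\eta_\pm$. We put $\rho=1-\eta_+-\eta_-$.

### 2.2 The oracle

For every $\ell\ge1$ and all $a,u,v\in\{0,1\}^\ell$, let $G(a)$ and $F(u,v)$ be independent uniform strings in $\{0,1\}^\ell$. We call these table entries *cells*. The oracle $\Omega$ decides a fixed PSPACE-complete language and answers three further kinds of calls:

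$$G(a),\qquad \mathrm{Left}(a,v)=F(G(a),v),\qquad \mathrm{Right}(u,b)=F(u,G(b)).$$

A call *reads* the one or two cells that appear in its formula, the $G$-cell first. There is no direct access to $F$.

Thus $G$ is an ordinary random oracle. Two parties who publish $G(a)$ and $G(b)$ can both compute the key $F(G(a),G(b))$. The following standard fact says that an eavesdropper cannot.

**Proposition 1.** *With probability one, for all large $\ell$, no oracle circuit described by at most $2^{\ell/10}$ bits computes $F(G(a),G(b))$ from $(G(a),G(b))$ with probability above $2^{-\ell/2}$ over uniform $a,b$. Consequently, one-way functions and public-key encryption exist relative to $\Omega$.*

### 2.3 Unbiased estimation from noisy labels

We identify a function on $\{\pm1\}^N$ with its multilinear extension to $\mathbb R^N$. For $U\subseteq[N]$, we write $\partial_U$ for the mixed partial derivative in the coordinates of $U$.

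A *$\lambda$-copy* of $y\in\{\pm1\}^N$ is a random $z\in\{\pm1\}^N$ with independent coordinates and $\mathbb E z_i=\lambda y_i$. Let $\psi$ be multilinear with values in a Euclidean space. Taylor's formula gives

$$\psi(z/\lambda)=\sum_{V\subseteq[N]}\partial_V\psi(y)\prod_{i\in V}(z_i/\lambda-y_i).$$

The products are orthogonal, so

$$\mathbb E\,\psi(z/\lambda)=\psi(y),\qquad
\mathbb E\|\psi(z/\lambda)\|_2^2=\sum_V\|\partial_V\psi(y)\|_2^2\,(\lambda^{-2}-1)^{|V|}.\tag{1}$$

This is the label correction of Natarajan et al. (2013), applied in every coordinate.

We apply it to U-statistics (Hoeffding, 1948). These have the form $\psi(y)=\mathbb E_T\,\phi_T(y_T)$, where $T$ is a uniform $m$-tuple of distinct indices. The derivative $\partial_U\phi_T$ vanishes unless $U\subseteq T$. When $U\subseteq T$, its value at a point of the cube is an average of values of $\pm\phi_T$ on the cube. Since $\Pr(U\subseteq T)\le(m/N)^{|U|}$, every norm satisfies

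$$\|\partial_U\psi(y)\|\le(m/N)^{|U|}\max_{T,\,b\in\{\pm1\}^m}\|\phi_T(b)\|\qquad\text{for }y\in\{\pm1\}^N.\tag{2}$$

## 3 Simulating a clean-label learner

We first state the equivalence and the simulation theorem behind it, and then construct the simulator. The proofs are in Appendix A.

### 3.1 Equivalence of the learning models

**Theorem 1.** *With probability one over $\Omega$,*

$$\mathsf{PAC}^\Omega=\mathsf{RCN}^\Omega=\mathsf{PU}^\Omega.$$

*The conversions from PAC learning preserve the hypothesis class, so proper learners remain proper. The conversion to RCN learning also holds for learning under any fixed family of distributions.*

The theorem follows from a statement that involves no concept class. An *$s$-bounded procedure* is a randomized oracle program of at most $s$ bits. It specifies $n,m\le s$, takes $m$ examples from $\{0,1\}^n\times\{\pm1\}$, and outputs a bit. It is stopped with output $0$ before it exceeds $s$ steps or $s$ cell reads. These limits therefore hold for all labels and all tables $G,F$.

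**Theorem 2.** *There is an oracle algorithm such that, with probability one over $\Omega$, the following holds for all large $s$. Let $B$ be any $s$-bounded procedure, let $P$ be any distribution of labeled examples, and put*

$$p=\Pr_{S\sim P^m}\big(B^\Omega(S)=1\big).$$

*The algorithm receives $B$, $s$, rational noise rates with $\rho\ge1/s$, and $s^{48}$ examples from $P$ corrupted at those rates. It runs in polynomial time and outputs $\hat p$ with*

$$\mathbb E|\hat p-p|\le20/s.$$

We have not optimized the exponents. From now on $s\ge16$, and

$$N=s^{48},\qquad R=s^2,\qquad\lambda=s^{-4},\qquad\tau=s^{-53},\qquad\theta=s^{29}.$$

Fix $B$ and the points $x_1,\dots,x_N$. A *record* $H$ is a finite set of cells together with their values. A *completion* of $H$ fills all other cells independently and uniformly.

For $y\in\{\pm1\}^N$, run $B$ on $(x_i,y_i)_{i\in T}$ with a random tuple $T$ and a random completion of $H$. Define

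$$g^H(y)=\Pr(B\text{ outputs }1),\qquad f_q^H(y)=\Pr(B\text{ reads the cell }q).$$

Both are U-statistics, and both can be computed without calling the real tables. For the true label vector $y$, a cell $q\notin H$ is *heavy* if $f_q^H(y)\ge\tau$, and *light* otherwise.

### 3.2 Replacing the light cells

For tables $\Omega$, let $\mu(\Omega)$ be the probability that $B^\Omega$ outputs $1$ on $(x_i,y_i)_{i\in T}$, over $T$ and the coins of $B$. Let $w_\Omega(K)$ be the expected number of distinct cells of a set $K$ that this run reads.

The next proposition says that the light cells can be replaced by fresh randomness.

**Proposition 2.** *Fix $B,x,y,H$, and let $K$ be the set of heavy cells. Except with probability $2e^{-4sN}$, a random completion $\Omega$ of $H$ satisfies*

$$|\mu(\Omega)-g^H(y)|\le1/s+w_\Omega(K).\tag{3}$$

The failure probability allows a union bound over all labeled samples of size $N$. This is how we handle distributions that depend on the oracle. The proposition is a form of presampling (Unruh, 2007; Coretti et al., 2018). We prove it by repeating the experiment on the same oracle, in the manner of Impagliazzo and Kabanets (2010).

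### 3.3 Finding the heavy cells

The unbiased estimate $f_q^H(z/\lambda)$ can fluctuate by much more than $\tau$. A large fluctuation, however, is caused by a large derivative, and that derivative identifies $q$ equally well. We therefore define

$$L(H,z)=\Big\{q:\ \max_{|U|\le2}\big|\partial_Uf_q^H(z/\lambda)\big|\ge\frac{\tau}{2\theta^2}\Big\}.$$

If this set has more than $s^{225}$ elements, we replace it by the empty set.

**Proposition 3.** *Fix $B,x,y,H$, and let $z$ be a $\lambda$-copy of $y$. Each heavy cell belongs to $L(H,z)$ with probability at least $1-16/s^2$.*

The proof chooses a derivative that dominates all further derivatives. This parallels the choice of a core with a spread link in the sunflower argument of Alweiss et al. (2021).

Reading the listed cells changes $H$ and may create new heavy cells. We therefore need several rounds, each with fresh noise on the same examples. One noisy label can supply this noise.

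**Proposition 4.** *Suppose that a label $y\in\{\pm1\}$ is observed through class-conditional noise with known rates and $\rho\ge1/s$. From this observation one can generate $R+1$ signs that, given $y$, are independent with mean $\lambda y$.*

The underlying idea is that randomized response can simulate any sufficiently private channel on one bit (Kairouz et al., 2015). The bias $\lambda$ must shrink as the number of rounds grows. It is therefore essential that the number of rounds needed depends on the query budget of $B$ and does not grow with $N$.

### 3.4 The simulator

**Algorithm 1**

*Input:* $B$, $s$, the noise rates, and noisy examples $(x_i,\tilde y_i)_{i\le N}$.

1. Apply Proposition 4 to each label, obtaining $z^{(0)},\dots,z^{(R)}\in\{\pm1\}^N$.
2. Read every cell $G(a)$ with $2^{|a|}\le2s/\tau$. Let $H_0$ be the resulting record.
3. For $r=1,\dots,R$:
   - Compute $L_r=L(H_{r-1},z^{(r)})$.
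   - Read every $G$-cell in $L_r$.
   - Read every cell $F(u,v)$ in $L_r$ for which $H_{r-1}$ contains a $G$-cell with value $u$ or $v$.
   - Add these cells to $H_{r-1}$ to form $H_r$.
4. Output $\frac1R\sum_{r=1}^R g^{H_{r-1}}(z^{(0)}/\lambda)$, clipped to $[0,1]$.

Each $F$-cell read in step 3 is accessible through Left or Right, because a preimage of $u$ or $v$ is known.

## 4 Discussions

This section draws the consequences for separation proofs and shows where the equivalence stops.

### 4.1 Consequences for separations

Theorem 1 and Proposition 1 hold simultaneously with probability one. This gives the answer to the question in Section 1.

**Corollary 1.** *No relativizing proof derives $\mathsf{PAC}\ne\mathsf{RCN}$ or $\mathsf{PAC}\ne\mathsf{PU}$ from the existence of one-way functions or of public-key encryption.*

This includes fully black-box reductions, which relativize (Reingold et al., 2004).

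Learning remains nontrivial relative to $\Omega$. One-way functions yield pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999), so polynomial-size oracle circuits are not PAC learnable.

A separation that follows from one-way functions by a relativizing proof holds unconditionally relative to a random oracle. For our models, even that weaker statement would resolve a major problem in complexity theory.

**Corollary 2.** *If $\mathsf{PAC}^G\ne\mathsf{RCN}^G$ or $\mathsf{PAC}^G\ne\mathsf{PU}^G$ with positive probability over the random oracle $G$ alone, then $\mathsf P\ne\mathsf{PSPACE}$.*

These results do not decide the unrelativized questions. They leave room for non-relativizing proofs and for specific assumptions such as the hardness of noisy parity.

### 4.2 Instance-dependent noise

Under Massart noise, the label of $x$ is flipped with an unknown probability $\eta(x)$ that is bounded away from $1/2$. The equivalence fails in this model.

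**Theorem 3.** *With probability one, some class in $\mathsf{PAC}^\Omega$ has no polynomial-time learner under Massart noise relative to $\Omega$. This holds even for the uniform distribution and $\eta(x)\in\{0,1/4\}$.*

By Theorem 1, the same class is learnable when every label is flipped with probability $1/4$. Removing the noise on half of the domain makes it unlearnable.

## 5 Conclusions

Relative to a random oracle with key agreement and a PSPACE oracle, the acceptance probability of any efficient clean-label algorithm can be estimated efficiently from noisy labels. PAC, RCN and PU learning then coincide, although public-key encryption exists and Massart noise remains hard. It is open whether a non-relativizing argument can separate these models using one-way functions alone.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $M=\lfloor2^{\ell/10}\rfloor$ and fix a circuit described by at most $M$ bits. It reads at most $2M$ cells. Let $\sigma(\Omega)$ be its success probability.

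Play the guessing game $2M$ times on the same tables, with fresh $a,b$ each time. Condition on the earlier plays. They reveal $O(M^2)$ cells, which we call known.

For the next play, draw a completion of the known cells and independent uniform $a,b,u,v$. If $a,b$ are distinct and their $G$-cells are unknown, resetting $G(a)=u$ and $G(b)=v$ produces the real game. Run the circuit on $(u,v)$ with the tables *before* this reset. Each of the following events has probability $O(M^22^{-\ell})$:

- $a=b$, or one of the cells $G(a),G(b)$ is known or is read;
- a $G$-cell that is known or is read has value $u$ or $v$;
- the cell $F(u,v)$ is known;
- the output equals $F(u,v)$, although that cell is neither known nor read.

If none occurs, the run agrees with the real one, does not read $F(u,v)$, and loses. Hence $\mathbb E\,\sigma^{2M}\le\big(O(M^22^{-\ell})\big)^{2M}$.

For large $\ell$, Markov's inequality gives $\Pr(\sigma>2^{-\ell/2})\le2^{-2M}$. A union bound over at most $2^{M+1}$ circuits and the Borel–Cantelli lemma prove the first claim.

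Any preimage of $G(a)$ yields the key through Left, so $G$ is one-way. For encryption, take the secret key $a$ and the public key $u=G(a)$. Encrypt a bit $\beta$ as

$$\big(G(b),\ r,\ \beta\oplus\langle r,F(u,G(b))\rangle\big)$$

for uniform $b,r$. The theorem of Goldreich and Levin (1989), which relativizes, converts a predictor of this inner product with non-negligible advantage into an algorithm that finds the key with non-negligible probability. The scheme is therefore secure. ∎

### A.2 Proof of Proposition 2

Regard $T$ as part of the coins of $B$. Let $B'$ run $B$ but stop without output just before it reads a cell of $K$. For $b\in\{0,1\}$, let $\nu_b(\Omega)$ be the probability that $B'$ outputs $b$, and let $\bar\nu_b$ be its mean over completions of $H$.

Put $t=8s^2N$. Run $B'$ with independent coins $t$ times on one random completion. Condition on the coins of the first $i-1$ runs and on the cells they read. Outside $H$, this fixes a set $W$ of at most $ts$ cells, all of them light.

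Compare run $i$ with a run that uses the same coins and tables, except that the cells of $W$ are resampled. The second run is distributed as an unconditioned run of $B'$. The two agree unless the second reads a cell of $W$, which has probability at most

$$ts\tau=8/s^2\le1/(2s).$$

Thus run $i$ outputs $b$ with conditional probability at most $\bar\nu_b+1/(2s)$. It follows that

$$\mathbb E\,\nu_b(\Omega)^t\le\big(\bar\nu_b+1/(2s)\big)^t.$$

If $\bar\nu_b+1/s\le1$, Markov's inequality gives

$$\Pr\big(\nu_b(\Omega)>\bar\nu_b+1/s\big)\le\big(1-1/(2s)\big)^t\le e^{-4sN}.$$

Otherwise this probability is zero. Outside the two exceptional events,

$$\mu(\Omega)\le\nu_1(\Omega)+w_\Omega(K)\le g^H(y)+1/s+w_\Omega(K),$$

$$1-\mu(\Omega)\le\nu_0(\Omega)+w_\Omega(K)\le1-g^H(y)+1/s+w_\Omega(K).$$

Together these give (3). ∎

### A.3 Proof of Proposition 3

We drop the superscript $H$. Only finitely many cells can be read in $s$ steps, so $f=(f_q)_q$ takes values in a Euclidean space.

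*A heavy cell passes the test.* Let $f_q(y)\ge\tau$. Choose $U\subseteq[N]$ to maximize $\theta^{|U|}|\partial_Uf_q(y)|$, and put $v=\partial_Uf_q(y)$. Comparing with the empty set and using (2), we obtain

$$s^{-53}=\tau\le\theta^{|U|}|v|\le(\theta s/N)^{|U|}=s^{-18|U|}.$$

Hence $|U|\le2$ and $|v|\ge\tau/\theta^2$.

By maximality, $|\partial_{U\cup V}f_q(y)|\le\theta^{-|V|}|v|$ for every $V$ disjoint from $U$. Applying (1) to $\partial_Uf_q$ shows that $\partial_Uf_q(z/\lambda)$ has mean $v$ and variance at most

$$v^2\Big(\big(1+(\theta\lambda)^{-2}\big)^N-1\Big)\le v^2\big(e^{1/s^2}-1\big)\le2v^2/s^2.$$

By Chebyshev's inequality, its absolute value is at least $|v|/2\ge\tau/(2\theta^2)$, except with probability $8/s^2$.

*The list is short.* For a fixed tuple and fixed labels, the reading probabilities lie in $[0,1]$ and sum to at most $s$. Their squared Euclidean norm is therefore at most $s$. Put $\kappa=s^2/(N\lambda^2)=s^{-38}$. By (1) and (2),

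$$\sum_{|U|\le2}\mathbb E\|\partial_Uf(z/\lambda)\|_2^2
\le s\sum_U\Big(\frac sN\Big)^{2|U|}\sum_V\Big(\frac s{N\lambda}\Big)^{2|V|}
\le se^{2\kappa}\le2s.$$

Each cell that passes the test contributes at least $\tau^2/(4\theta^4)=s^{-222}/4$ to the sum of squared norms. The expected number of such cells is therefore at most $8s^{223}$. The list is discarded with probability at most $8/s^2$.

Adding the two failure probabilities completes the proof. ∎

### A.4 Proof of Proposition 4

Let $\tilde y$ be the observed label, and put $\hat y=(\tilde y+\eta_+-\eta_-)/\rho$. Then $\mathbb E[\hat y\mid y]=y$ and $|\hat y|\le2s$.

For $z\in\{\pm1\}^{R+1}$, define $Q_\pm(z)=\prod_r(1\pm\lambda z_r)/2$. We output $z$ with probability

$$\frac{Q_+(z)+Q_-(z)}2+\hat y\,\frac{Q_+(z)-Q_-(z)}2.\tag{4}$$

These numbers sum to one. They are nonnegative, because

$$\frac{|Q_+(z)-Q_-(z)|}{Q_+(z)+Q_-(z)}
=\Big|\tanh\Big(\operatorname{artanh}(\lambda)\sum_rz_r\Big)\Big|
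\le2(R+1)\lambda\le\frac4{s^2}\le\frac1{2s}.$$

Given $y$, the expectation of (4) is $Q_y(z)$, which is the required product law.

Finally, (4) depends only on $\sum_rz_r$. We can sample it efficiently by drawing this sum and then a uniform arrangement of the signs. Using fair coins for these rational probabilities introduces only an exponentially small error, which the slack in A.5 absorbs. ∎

### A.5 Proof of Theorem 2

*Running time.* Algorithm 1 reads polynomially many cells.

Each value of $g^H$ or $\partial_Uf_q^H$ at $z/\lambda$ is a sum over the tuple $T$, its $2^m$ labelings, the coins of $B$, and the values of the at most $s$ cells read outside $H$. The terms are rationals of polynomial length with a common denominator of polynomial length. The PSPACE calls of $B$ have length at most $s$, so the sum can be computed in polynomial space.

The lists can also be computed in polynomial space, by enumerating the cells. All outputs have polynomial length, so the PSPACE oracle supplies them in polynomial time.

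*Every listed heavy cell is read.* Let $H\supseteq H_0$. Suppose that neither of $u,v\in\{0,1\}^\ell$ is the value of a $G$-cell in $H$. To read $F(u,v)$, the procedure must first read a $G$-cell of length $\ell$ outside $H$ whose value is $u$ or $v$.

If $2^\ell\le2s/\tau$, no cell of $G$ of that length lies outside $H$. Otherwise, under a random completion, this event has probability at most $2s\,2^{-\ell}<\tau$. In both cases $F(u,v)$ is not heavy. Hence step 3 reads every heavy cell that appears in its list.

*Almost every oracle is good.* Fix $B,x,y$. By Proposition 4, the vectors $z^{(r)}$ are independent $\lambda$-copies of $y$, whatever the noise rates are. Call a run *bad* if (3) fails for one of $H_0,\dots,H_{R-1}$.

Given the copies, $H_r$ is obtained by adaptively reading exactly the cells that it contains. Conditionally on the copies and on $H_r$, the random oracle is therefore a random completion of $H_r$. Proposition 2 gives

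$$\Pr_{\Omega,z}(\text{bad})\le2s^2e^{-4sN}.$$

By Markov's inequality, $\Pr_z(\text{bad})>1/s$ for a set of oracles of measure at most $2s^3e^{-4sN}$. There are at most $2^{3sN}$ triples $(B,x,y)$, and

$$\sum_s 2s^3\,2^{3sN}e^{-4sN}<\infty.$$

By the Borel–Cantelli lemma, almost every $\Omega$ has the following property for all large $s$:

$$\Pr_z(\text{bad})\le1/s\qquad\text{for all }B,x,y.\tag{5}$$

Fix such an oracle and such an $s$.

*The error on a fixed sample.* Fix $x,y$, and let $K_r$ be the heavy set for $H_{r-1}$. We have shown that $K_r\cap L_r\subseteq H_r\setminus H_{r-1}$. These sets are disjoint for different $r$, so

$$\sum_{r=1}^R w_\Omega(K_r\cap L_r)\le s.$$

The copy $z^{(r)}$ is independent of $H_{r-1}$. Proposition 3 therefore gives

$$\mathbb E\,w_\Omega(K_r\setminus L_r)\le s\cdot16/s^2=16/s.$$

Write $\bar g=\frac1R\sum_rg^{H_{r-1}}$. Averaging (3) over the rounds and using (5), we obtain

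$$\mathbb E|\bar g(y)-\mu(\Omega)|\le\frac1s+\frac1s+\frac sR+\frac{16}s=\frac{19}s.$$

The function $\bar g$ is a U-statistic with kernel in $[0,1]$, and it is independent of $z^{(0)}$. By (1) and (2),

$$\mathbb E\big(\bar g(z^{(0)}/\lambda)-\bar g(y)\big)^2\le e^\kappa-1\le2s^{-38}.$$

*From the sample to the distribution.* Now let $(x_i,y_i)_{i\le N}$ be drawn from $P$. Since (5) holds for every sample, $P$ may depend on $\Omega$.

The quantity $\mu(\Omega)$ is an average over tuples and has mean $p$. Disjoint tuples contribute independent terms. Its variance is thus at most the probability that two independent tuples intersect, which is at most $s^2/N=s^{-46}$.

Clipping cannot increase the distance to $p$. Altogether,

$$\mathbb E|\hat p-p|\le19/s+\sqrt2\,s^{-19}+s^{-23}<20/s.\qquad∎$$

### A.6 Proof of Theorem 1

Fix an oracle for which Theorem 2 holds. Let $A$ be a PAC learner, run with accuracy $\gamma=\varepsilon/23$.

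*Known noise rates.* For a point $x$, let $B_x$ run $A$ on its examples and accept if the resulting hypothesis labels $x$ positive. Let $p(x)$ be its acceptance probability on clean examples. Choose a polynomially bounded $s\ge\max(20/\gamma,1/\rho)$, large enough that Theorem 2 applies and every $B_x$ is $s$-bounded.

The new hypothesis $h$ stores $N$ noisy examples and the coins of Algorithm 1. On input $x$, it computes the estimate $\hat p(x)$ for $B_x$ and predicts $+1$ if $\hat p(x)\ge1/2$. This is a polynomial-size oracle circuit. Moreover,

$$\mathbf 1\{h(x)\ne c(x)\}\le2|\hat p(x)-p(x)|+2\big|p(x)-\mathbf 1\{c(x)=+1\}\big|.$$

Taking expectations gives an expected error of at most $40/s+2\gamma\le4\gamma$.

*An unknown noise rate.* Suppose that the rates depend on one unknown flip probability, and that a lower bound on $\rho$ is known. Choose $s$ using that bound. Build one candidate for each value on a grid of spacing $\gamma/N$ in the permitted range.

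For the nearest grid value, the true and assumed laws of the $N$ noisy examples differ by at most $\gamma$ in total variation. That candidate has expected error at most $5\gamma$. It remains to select a good candidate.

*RCN.* The probability that $h$ disagrees with a noisy label is $\eta+(1-2\eta)\mathrm{err}_D(h)$. With polynomially many fresh examples, we can estimate it for all candidates to within $\rho_0\gamma$, except with probability $\gamma$. The empirical minimizer has expected error at most $8\gamma$. This construction uses the guarantee of $A$ only under $D$, which proves the claim about fixed families of distributions.

*PU.* We follow the reduction to one-sided noise of Denis (1998) and the selection criterion of Denis et al. (2005). With probability $1/2$, draw $x\sim D_+$ and label it $+1$. Otherwise draw $x\sim D$ and label it $-1$.

The result is an example from $D'=(D+D_+)/2$, labeled by $c$ and corrupted at the rates

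$$\eta_+=\frac\pi{1+\pi}\le\frac12,\qquad\eta_-=0.$$

One candidate therefore has expected error at most $5\gamma$ under $D'$. Define

$$J(h)=D(h=+1)+2D_+(h=-1),$$

which can be estimated without knowing $\pi$. We have

$$J(h)-\pi=D(h=+1,\,c=-1)+(2-\pi)D_+(h=-1),$$

and hence

$$\mathrm{err}_D(h)\le J(h)-\pi\le4\,\mathrm{err}_{D'}(h).$$

Estimate $J$ for all candidates to within $\gamma$, except with probability $\gamma$. The empirical minimizer has expected error at most $20\gamma+2\gamma+\gamma=\varepsilon$ under $D$.

*Preserving the hypothesis class.* Suppose that $A$ uses $m$ examples for accuracy $\varepsilon/2$. Obtain $h$ as above with expected error at most $\varepsilon/(2m)$. Label $m$ fresh points from $D$ by $h$, and run $A$ on them. All labels are correct except with probability $\varepsilon/2$, so the output has expected error at most $\varepsilon$.

*The reverse inclusions.* An RCN learner is a PAC learner when $\eta=0$.

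To run a PU learner on labeled data, use one batch as unlabeled data and extract positives from a second batch. Output the constant $-1$ if there are too few positives. For a polynomial batch size, this happens with probability at most $\varepsilon$ when $\pi>\varepsilon$, and it costs at most $\varepsilon$ when $\pi\le\varepsilon$. The expected error is at most $2\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

### A.7 Proof of Corollary 2

Suppose that $\mathsf P=\mathsf{PSPACE}$. If $B$ calls only $G$, then $f_q^H$ vanishes identically for every $F$-cell $q$. Algorithm 1 therefore never calls Left or Right. Its PSPACE calls can be answered in polynomial time. The proof of Theorem 1 then gives $\mathsf{PAC}^G=\mathsf{RCN}^G=\mathsf{PU}^G$ with probability one. ∎

### A.8 Proof of Theorem 3

*The class.* For $n\ge2$, we need a map $E:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ such that no $3n$ distinct keys $k$ have identical values $E(k,u)$ at $3n$ distinct points $u$.

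Let $E(k,u)$ be the first bit of a polynomial of degree less than $9n^2$ over $\mathbb F_{2^{2n}}$, evaluated at $(k,u)$. For a random polynomial these bits are $9n^2$-wise independent. The condition then fails with probability at most

$$2^{6n^2}\,2^{-3n(3n-1)}<1.$$

Take the lexicographically first polynomial that works. It can be found in polynomial space.

For $k,u\in\{0,1\}^n$ and $b\in\{0,1\}$, let $ku$ denote concatenation and set

$$c_k(u,b)=+1\iff b=E(k,u)\text{ and }G(ku)\text{ begins with }00.$$

*The class is PAC learnable.* If the sample has fewer than $3n$ distinct positive points, output the hypothesis that is positive exactly on them.

Otherwise, the positive points give the values of $E(k,\cdot)$ at $3n$ distinct arguments. Fewer than $3n$ keys match these values, and the PSPACE oracle lists them. Using $G$, find one whose concept is consistent with the sample.

In both cases the hypothesis is consistent and has an $O(n^2)$-bit description. A union bound over descriptions shows that polynomially many examples suffice.

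*The class is hard under Massart noise.* Let $D$ be uniform. Flip the label with probability $1/4$ when $b\ne E(k,u)$, and never otherwise.

Fix a polynomial-time algorithm. Choose $k$ uniformly, run the algorithm with $\varepsilon=1/(2n)$, and evaluate its hypothesis on $n$ fresh points. Say that it *wins* if all $n$ predictions are correct. A successful learner wins with probability at least $1/2$ for every $n$.

We bound the winning probability averaged over $\Omega$. Consider an ideal experiment in which every training and test label uses two fresh random bits in place of the first two bits of $G(ku)$.

In this experiment, every noisy training label is positive with probability $1/4$, independently of the points and of $k$. The computations of the algorithm and its hypothesis are therefore independent of $k$. They read a cell of the form $G(ku)$ with probability at most $\mathrm{poly}(n)2^{-n}$. The same bound holds for the event that two examples share their first component $u$. The real and ideal experiments can be coupled to agree unless one of these two events occurs.

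In the ideal experiment, each test point with $b=E(k,u)$ has a fresh label, which is predicted correctly with probability at most $3/4$. The number of such points is binomial with parameters $n$ and $1/2$. The average winning probability in the real experiment is thus at most

$$(7/8)^n+\mathrm{poly}(n)2^{-n}.$$

By Markov's inequality, the oracles for which the algorithm wins with probability at least $1/2$ for every $n$ form a null set. There are countably many algorithms, which completes the proof. ∎

## References

- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*.
- Angluin, D., and Laird, P. (1988). Learning from noisy examples. *Machine Learning*.
- Barak, B., and Mahmoody, M. (2009). Merkle puzzles are optimal. *CRYPTO*.
- Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*.
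- Blum, A., Furst, M., Kearns, M., and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*.
- Bun, M. (2020). A computational separation between private learning and online learning. *NeurIPS*.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. (2018). Random oracles and non-uniformity. *EUROCRYPT*.
- Decatur, S., Goldreich, O., and Ron, D. (1999). Computational sample complexity. *SIAM Journal on Computing*.
- Denis, F. (1998). PAC learning from positive statistical queries. *ALT*.
- Denis, F., Gilleron, R., and Letouzey, F. (2005). Learning from positive and unlabeled examples. *Theoretical Computer Science*.
- Döttling, N., Müller, A., and Rajasree, M. S. (2025). Separating pseudorandom codes from local oracles. *TCC*.
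- du Plessis, M. C., Niu, G., and Sugiyama, M. (2014). Analysis of learning from positive and unlabeled data. *NeurIPS*.
- Garg, S., Gunn, S., and Wang, M. (2025). Black-box crypto is useless for pseudorandom codes. *TCC*.
- Goldreich, O., Goldwasser, S., and Micali, S. (1986). How to construct random functions. *Journal of the ACM*.
- Goldreich, O., and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Impagliazzo, R., and Kabanets, V. (2010). Constructive proofs of concentration bounds. *RANDOM*.
- Impagliazzo, R., and Rudich, S. (1989). Limits on the provable consequences of one-way permutations. *STOC*.
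- Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Reingold, O., Trevisan, L., and Vadhan, S. (2004). Notions of reducibility between cryptographic primitives. *TCC*.
- Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO*.
- Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*.
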